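\documentclass[preprint,12pt,authoryear]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\eqd}{\overset{d}{=}}
\DeclareMathOperator{\arsinh}{arsinh}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\begin{frontmatter}

\title{Masked FedRP: Optimal Differential Privacy for Federated Learning with a Shared Random Projection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In the federated learning method FedRP, $K$ clients compress their models with one secret $m\times n$ Gaussian matrix. Najafi, Tavassolipour and Narimani proved that a single message is $(\eps,\delta)$-differentially private with $\eps$ of order $\alpha(m+\ln(1/\delta))$, where $\alpha\le1$ is the relative sensitivity. The sharpest analyses of Gaussian projections also deteriorate with $m$. We remove this dependence and determine the best privacy that any shared random linear map can offer. Multiplying the projection by a secret invertible mask leaves the iterates and the message length unchanged. For every $\eta>0$, a suitable mask makes all $K$ messages jointly private with $\delta=0$ and $\eps=2(K-1)\arsinh(\alpha/2)+\eta$. When $m\ge K-1$, no distribution of rank-$m$ matrices improves on this by more than $\eta$. The same mask is optimal within $\eta$ for every $\delta$ and every $m$, and it gives $\eps\le\rho+2\sqrt{\rho\ln(1/\delta)}+\eta$ with $\rho\le(K-1)\alpha^2/3$. The constant $1/3$ is asymptotically exact. We also give a simple, moderately conditioned mask and a guarantee for the whole training transcript.
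\end{abstract}

\end{frontmatter}

\section{Introduction}

Federated learning (FL) lets several institutions train one model while their records stay where they were collected \citep{mcmahan}. The updates that they exchange are long, and they carry information about those records. Random projection addresses both problems, since it shortens a message and randomizes it.

FedRP \citep{fedrp} applies this idea to cross-silo FL. Client $i$ holds a model $w_i\in\R^n$ and sends $Aw_i$. The matrix $A\in\R^{m\times n}$ has independent $\mathcal N(0,1/m)$ entries, is common to the $K$ clients, and is unknown to the server. Suppose that one record moves a model by at most $\Delta$ and that models have norm at least $\sigma_{\min}$. With $\alpha=\Delta/\sigma_{\min}$ and $\lambda_\delta=\ln(1/\delta)$, the main theorem of \citet{fedrp} states that one message is $(\eps,\delta)$-differentially private for
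\begin{equation}\label{eq:old}
\eps=\alpha\Bigl(1+\frac\alpha2\Bigr)\Bigl(m+2\lambda_\delta+2\sqrt{\lambda_\delta(m+\lambda_\delta)}\Bigr).
\end{equation}

This guarantee has two weaknesses. First, it grows with $m$, although a large $m$ is what makes agreement of the projections a reliable sign that the models agree. A better analysis cannot stop the growth, because $\|Aw\|_2\to\|w\|_2$ as $m\to\infty$. Second, it covers one message, whereas the server receives $K$ messages produced by the same matrix.

The server only averages, and averaging commutes with every linear map. The clients may therefore send $MAw_i$ for a secret invertible matrix $M$ and remove $M$ from the reply. This paper determines exactly how much privacy that freedom provides. Our contributions are as follows.

\begin{enumerate}
\item We construct a mask under which the $K$ messages jointly satisfy pure differential privacy, with a parameter that depends on neither $m$ nor $n$. In the setting of \eqref{eq:old}, where $K=1$, every $\eps>0$ is attainable with $\delta=0$.
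\item We prove that this mask is optimal among all random linear maps of rank $m$, at every $\delta$ simultaneously, up to an arbitrarily small slack. We compute the optimum in closed form at $\delta=0$ when $m\ge K-1$, and its limit for many clients at $\delta>0$.
\item We sharpen \eqref{eq:old} for the unmasked mechanism and extend it to all $K$ messages. We then show that the inverse of a Gaussian matrix, used as a mask, replaces $m$ by $K$ in the sharpened bound.
\item We bound the privacy loss of a complete training run, allowing for the reuse of each projection in the next local update.
\end{enumerate}

\section{Related Work}

Multiplication by a secret random matrix is a long-standing way to disguise data \citep{liu}. \citet{blocki} proved that a Gaussian projection is differentially private when the input has a large least singular value, and \citet{sheffet} refined their bound. The strongest analyses known to us concern the addition or removal of a row. \citet{lev} give a tight R\'enyi bound, and \citet{wei} compute the exact privacy curve in terms of leverage. In our notation the leading term has order $\alpha\sqrt{m\lambda_\delta}$, so this improvement over \eqref{eq:old} is already known. Later work studies faster sketches \citep{fastmix} and Wishart projections \citep{hu}. The latter paper also shows that sharing one matrix among several vectors can destroy privacy. These works analyze particular distributions, chosen so that the recipient can use the sketch directly. We optimize over all distributions, for a recipient who only averages.

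Secret encodings have been used in FL before. \citet{hayati} combine random matrices with additive noise in a space of larger dimension. Secure aggregation hides updates with additive pads \citep{bonawitz,jaramillo} and can be perfectly private. Such schemes are not linear in the model, and our lower bound does not apply to them. Our subject is the class to which FedRP belongs, in which all protection comes from a random linear map.

Several ideas in our proofs have earlier sources. The density of the mask is modeled on the norm mechanisms of \citet{hardt} and the Riemannian Laplace mechanism of \citet{reimherr}. Flags are the boundary of the space of positive definite matrices in the sense of \citet{furstenberg}. \citet{chang} observe that in negative curvature the boundary retains information about the starting point of a diffusion mechanism. Our lower bound uses the classical device of averaging over rotations. Our moment bound combines the Dixon--Anderson density \citep{forrester} with the cross-ratio inequality for maps of negative Schwarzian derivative \citep{demelo}, and its form was suggested by the explicit spherical functions of complex groups \citep{helgason}.

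\section{Methodology}

We first describe the masked algorithm, then the information that no linear map can hide, and then the privacy guarantees. Throughout, $m,K\le n$, the models are the columns of $W=[w_1,\dots,w_K]$, and $A$ is the Gaussian matrix of FedRP. The server follows the protocol and does not collude with a client.

\subsection{Masked FedRP}

A \emph{mask} is a random invertible $m\times m$ matrix, independent of $A$ and of the data. The clients share it in the same way as $A$. Algorithm~\ref{alg} shows one round. Here $f_i$ is the local loss, $y_i$ is the dual variable and $\mu$ is the penalty parameter. Taking $M^{t+1}=I$ gives FedRP.

\begin{algorithm}
\caption{One round of masked FedRP}\label{alg}
\begin{algorithmic}[1]
\STATE Client $i$ computes\\ $w_i^{t+1}=\arg\min_w\bigl\{f_i(w)+\langle y_i^t,A^tw-\bar z^t\rangle+\frac\mu2\|A^tw-\bar z^t\|_2^2\bigr\}$.
\STATE Client $i$ sets $y_i^{t+1}=y_i^t+\mu(A^tw_i^{t+1}-\bar z^t)$.
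\STATE The clients draw a fresh projection $A^{t+1}$ and a fresh mask $M^{t+1}$.
\STATE Client $i$ sends $M^{t+1}A^{t+1}w_i^{t+1}$.
\STATE The server returns the average $v^{t+1}$ of the messages.
\STATE Each client sets $\bar z^{t+1}=(M^{t+1})^{-1}v^{t+1}$.
\end{algorithmic}
\end{algorithm}

The mask cancels in the last step, so the iterates are those of FedRP. Moreover, $MAW$ is a post-processing of $AW$, so it retains every privacy guarantee of the unmasked mechanism.

Giving the clients different linear maps offers no further freedom at this message length. Suppose that client $i$ sends $C_iw_i\in\R^m$ and that the sum of the messages determines $A\sum_iw_i$. Then $[A\cdots A]=D[C_1\cdots C_K]$ for some square matrix $D$. Since $A$ has rank $m$, the matrix $D$ is invertible and all $C_i$ equal $D^{-1}A$.

\subsection{The Flag of a Release and the Optimal Mask}

For $Z\in\R^{m\times K}$, the \emph{flag} $F(Z)$ is the chain of subspaces of $\R^K$ spanned by the first $j$ rows of $Z$, for $j=1,\dots,\min\{m,K\}$. It discards the lengths of the rows and all rows after the $K$th. The server can always compute the flag of what it receives. We will show that it can be prevented from learning appreciably more.

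When $m=K$, the mask that achieves this is a matrix $B$ whose density with respect to Haar measure on $GL_K(\R)$ is
\begin{equation}\label{eq:pi}
\pi(B)\propto\exp\Bigl(-\sum_{i<j}|h_i-h_j|-\theta\max_i|h_i|\Bigr).
\end{equation}
Here $e^{h_1},\dots,e^{h_K}$ are the singular values of $B$, and $\theta>0$ is small. The first term cancels the exponential growth of volume in the group, and the second makes the density integrable. For $m<K$ we use the same density in dimension $m$. For $m>K$ we enlarge $B$ as in \eqref{eq:bigmask} below.

\subsection{Privacy Analysis}

\textbf{Definition 1:} \textit{(Admissible Pair) Matrices $W,W'\in\R^{n\times K}$ of rank $K$ are admissible if they differ in one column $k$, if $\|w_k-w_k'\|_2\le\Delta$, and if $w_k$ and $w_k'$ both lie at distance at least $\sigma_{\min}$ from the span of the other columns.}

For $K=1$ these are the hypotheses of \eqref{eq:old}. For $K\ge2$ a bound on the norms alone is not enough. If $w_1=w_2\ne w_1'$, the server identifies the dataset by checking whether two messages coincide.

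\textbf{Definition 2:} \textit{(Differential Privacy) For random variables $X,X'$ and $\eps\in\R$, let
\[
H_\eps(X\|X')=\sup_S\bigl(\Pr[X\in S]-e^\eps\Pr[X'\in S]\bigr).
\]
A mechanism $\mathcal M$ is $(\eps,\delta)$-DP if $H_\eps(\mathcal M(W)\|\mathcal M(W'))\le\delta$ for every admissible pair.}

\textbf{Definition 3:} \textit{(Linear Encoder) A linear encoder releases $CW$, where $C$ is any random $m\times n$ matrix of rank $m$ that is independent of the data. We write $\eps^*(\delta)$ for the infimum of all $\eps\ge0$ such that some linear encoder is $(\eps,\delta)$-DP.}

\begin{theorem}[Optimal privacy of a shared projection]\label{thm:main}
Define
\[
\alpha=\frac{\Delta}{\sigma_{\min}},\qquad
\beta=2\arsinh\frac\alpha2\le\alpha,\qquad
\rho=\frac{(K-1)\beta^2}{3}.
\]
\begin{enumerate}
\item[(i)] For every $\eta>0$ there is a mask $M$, whose law depends only on $m,K,\alpha,\eta$, such that
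\begin{equation}\label{eq:dom}
H_{\eps+\eta}(MAW\|MAW')\le H_\eps(F(AW)\|F(AW'))
\end{equation}
for all admissible pairs and all $\eps\in\R$. The mechanism $W\mapsto MAW$ is
\[
\bigl((K-1)\beta+\eta,\,0\bigr)\text{-DP}\quad\text{and}\quad
\bigl(\rho+2\sqrt{\rho\lambda_\delta}+\eta,\,\delta\bigr)\text{-DP}
\]
for every $\delta\in(0,1)$.
\item[(ii)] If some linear encoder is $(\eps,\delta)$-DP, then so is $W\mapsto F(AW)$. Hence, for every $\delta\in[0,1)$, the optimum $\eps^*(\delta)$ is the least $\eps\ge0$ for which $W\mapsto F(AW)$ is $(\eps,\delta)$-DP.
\item[(iii)] If $m\ge K-1$, then $\eps^*(0)=(K-1)\beta$. For every $m$, we have $\eps^*(0)\ge(K-1)\ln(1+\alpha)$.
\item[(iv)] Fix $\rho>0$ and $\delta\in(0,1)$, and let $K\to\infty$ with $m\ge K$. Then $\eps^*(\delta)$ converges to the least $\eps\ge0$ such that
\[
H_\eps\bigl(\mathcal N(\sqrt{2\rho},1)\,\|\,\mathcal N(0,1)\bigr)\le\delta.
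\]
\end{enumerate}
\end{theorem}

The proof is in \ref{app:main}. The theorem shows that the unavoidable privacy cost of a linear encoder comes from the number of clients who share it. The dimension $m$ can be raised without exceeding the bounds in (i). The limit in (iv) is the privacy curve of a Gaussian mechanism with concentrated-privacy parameter $\rho$ \citep{bun}, so the factor $1/3$ cannot be lowered.

The masks in Theorem~\ref{thm:main} become badly conditioned as $\eta\to0$. The next result covers the unmasked mechanism and a much simpler mask.

\begin{theorem}[Explicit masks]\label{thm:explicit}
Let $\delta\in(0,1)$, $\bar\alpha=\alpha(1+\alpha/2)$ and
\[
\eps_d=d\bigl(\bar\alpha-\ln(1+\alpha)\bigr)+2\bar\alpha\bigl(\sqrt{d\lambda_\delta}+\lambda_\delta\bigr).
\]
The mechanism $W\mapsto AW$ is $(\eps_m,\delta)$-DP. If $m\ge K$ and $\Gamma$ is an $m\times m$ standard Gaussian matrix independent of $A$, then $W\mapsto\Gamma^{-1}AW$ is $(\eps_K,\delta)$-DP.
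\end{theorem}

The proof is in \ref{app:explicit}. The value $\eps_m$ is always smaller than \eqref{eq:old}, and its first term is at most $m\alpha^2$. That half of the theorem adapts the known Gaussian calculation to Definition~1. The new point is that $\Gamma^{-1}$ reduces the effective dimension from $m$ to $K$.

Several rounds require a separate argument. The standard composition theorem lets a later input depend on earlier \emph{outputs}. In FedRP the next model also depends on the hidden matrix $A^t$, so that theorem does not apply directly. Masks avoid this difficulty because they never enter the iterates.

\begin{theorem}[Privacy of the transcript]\label{thm:rounds}
Run Algorithm~\ref{alg} for $T$ rounds on two neighboring datasets, with the same projections and local randomness. Suppose that, almost surely and for every $t\le T$, the model matrices satisfy $\|W^t-W'^t\|_F\le\Delta$ and have least singular value at least $\sigma_{\min}$. Let $\delta,\delta_0\in(0,1)$, assume
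\[
\zeta:=\frac{\sqrt{2K}+\sqrt{2\ln(2T/\delta_0)}}{\sqrt m}<1,
\quad\text{and put}\quad
\rho_T=\frac{TK\alpha^2}{3}\Bigl(\frac{1+\zeta}{1-\zeta}\Bigr)^2.
\]
For every $\eta>0$ there is a mask law, not depending on the datasets, for which the two transcripts satisfy $H_\eps\le\delta+\delta_0$ at
\[
\eps=\rho_T+2\sqrt{\rho_T\lambda_\delta}+\eta .
\]
This remains true if all the projections $A^t$ are published.
\end{theorem}

The proof is in \ref{app:rounds}. All columns may differ here, since a record eventually influences every client through the average.

\section{Numerical Results}

\subsection{Privacy Preservation}

Table~\ref{tab} evaluates the bounds at the client counts and largest projection dimensions used by \citet{fedrp}. They do not determine $\Delta$, so our choice $\alpha=0.01$ is only illustrative.

\begin{table}[ht]
\centering\small
\caption{Values of $\eps$ at $\alpha=0.01$, rounded up and omitting the slack $\eta$.}\label{tab}
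\begin{tabular}{lcccc}
\toprule
& & & $K=100$ & $K=50$\\
Guarantee & Messages & $\delta$ & $m=1000$ & $m=50000$\\
\midrule
Equation \eqref{eq:old} & one & $10^{-5}$ & 12.5 & 518\\
Theorem~\ref{thm:explicit}, no mask & all & $10^{-5}$ & 2.49 & 20.5\\
Theorem~\ref{thm:explicit}, mask $\Gamma^{-1}$ & all & $10^{-5}$ & 0.924 & 0.719\\
Theorem~\ref{thm:main} & all & $10^{-5}$ & 0.394 & 0.276\\
Theorem~\ref{thm:main} & all & $0$ & 0.990 & 0.490\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Accuracy and Communication Cost}

We ran no training experiments. In exact arithmetic, masking changes no iterate and each message still consists of $m$ numbers. The mask $\Gamma^{-1}$ requires one $m\times m$ linear solve per round, and its condition number is $O(m)$ in probability \citep{edelman}.

\section{Conclusion}

The best privacy available from a shared random linear map is exactly that of the flag of a Gaussian projection. A secret mask brings FedRP arbitrarily close to this limit without altering its iterates. The resulting guarantee covers all clients, holds with $\delta=0$, and does not grow with the projection dimension.

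Three limitations remain. First, the analysis assumes real arithmetic and ideal shared randomness, and the best privacy at a prescribed condition number is open. Second, sensitivity is a hypothesis, as it is in \eqref{eq:old}. Third, $\sigma_{\min}$ shrinks as the clients approach consensus. Theorem~\ref{thm:main}(iii) shows that no linear encoder avoids this loss in the worst case, so training close to consensus calls for additive noise or pads.

\appendix

\section{Proof of Theorem~\ref{thm:main} (Optimal Privacy)}\label{app:main}

Lemmas~\ref{lem:pair}--\ref{lem:mgf} compute the privacy loss of the flag. Lemmas~\ref{lem:square} and~\ref{lem:large} construct the masks. The four parts of the theorem are proved afterwards.

\subsection*{Notation and elementary facts}

The \emph{spectrum} of two positive definite matrices $\Sigma,\Sigma'$ is the vector $\tau_1\ge\dots\ge\tau_K$ such that the numbers $e^{2\tau_i}$ are the eigenvalues of $\Sigma'^{-1}\Sigma$. The spectrum of two matrices of full column rank is that of their Gram matrices. Put
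\[
N(\tau)=\sum_{i<j}(\tau_i-\tau_j)=\sum_i(K+1-2i)\tau_i,\qquad
\rho(\tau)=\frac13\sum_{i<j}(\tau_i-\tau_j)^2 .
\]

Suppose that $X,X'$ have equivalent laws with densities $p,p'$. Their \emph{privacy loss} is $L=\ln(p/p')(X)$, and
\begin{equation}\label{eq:hockey}
H_\eps(X\|X')=\E(1-e^{\eps-L})_+\le\Pr[L>\eps].
\end{equation}
Write $(X,X')\preceq_\eta(Y,Y')$ if $H_{\eps+\eta}(X\|X')\le H_\eps(Y\|Y')$ for all real $\eps$. A random matrix is \emph{bi-invariant} if its law is unchanged by orthogonal multiplication on either side. We use four facts.

\smallskip\noindent(F1) A common post-processing of $X$ and $X'$ does not increase $H_\eps$.

\smallskip\noindent(F2) Suppose that a release has a component with privacy loss $L_0$. By \eqref{eq:hockey}, its divergence $H_\eps$ is the expectation of $H_{\eps-L_0}$ between the conditional laws given that component. Thus $\preceq_\eta$ may be verified conditionally on a component common to both pairs. It follows that the slacks add over independent releases.

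\smallskip\noindent(F3) Given $c,\eta>0$, there is $\xi>0$ with the following property. If probability densities satisfy $|\ln(p_0/p_0')|\le c$, $|\ln(p/p_0)|\le\xi$ and $|\ln(p'/p_0')|\le\xi$, then $(p,p')\preceq_\eta(p_0,p_0')$.

To see this, choose $\xi\le\eta/2$ with $(e^\xi-1)e^c\le e^{-c-2\eta}(e^{\eta/2}-1)$. For $\eps\ge-c-2\eta$ we then have $p-e^{\eps+\eta}p'\le p_0-e^\eps p_0'$ pointwise. For smaller $\eps$ we have $p\ge e^{\eps+\eta}p'$ everywhere, so $H_{\eps+\eta}(p\|p')=1-e^{\eps+\eta}\le1-e^\eps\le H_\eps(p_0\|p_0')$.

\smallskip\noindent(F4) Independent bi-invariant square matrices satisfy $XY\eqd YX$. This is Gelfand's transposition argument. By the singular value decomposition, a bi-invariant matrix has the law of its transpose. Hence $XY\eqd Y^\top X^\top\eqd YX$.

\subsection*{The privacy loss of the flag}

\begin{lemma}[Spectrum of an admissible pair]\label{lem:pair}
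Apart from zeros, the spectrum of an admissible pair consists of $a$ and $-b$, where $e^a\ge1\ge e^{-b}$ are the singular values of a matrix
\[
u=\begin{pmatrix}1&y\\0&1+x\end{pmatrix},\qquad
x^2+y^2\le\alpha^2,\qquad \frac1{1+\alpha}\le1+x\le1+\alpha .
\]
Moreover $a+b\le\beta$. Consequently $\|\tau\|_\infty\le\beta$, $N(\tau)\le(K-1)\beta$ and $\rho(\tau)\le\rho$. One admissible pair has $N(\tau)=(K-1)\beta$, and one has $\tau=(\ln(1+\alpha),0,\dots,0)$.
\end{lemma}

\begin{proof}
Let $w,w'$ be the differing columns, let $P$ project onto the span of the others, and let $d,d'$ be the distances of $w,w'$ from that span. Then
\[
\|P(w-w')\|_2^2+(d-d')^2\le\Delta^2 .
\]
Put $y=\|P(w-w')\|_2/d'$ and $1+x=d/d'$. The stated constraints follow.

Invertible column operations applied to both matrices preserve the spectrum. Orthonormalize the common columns, taking the last one parallel to $P(w-w')$ if that vector is nonzero. Subtract $Pw'$ from the differing column and divide it by $d'$. The Gram matrices become $I_{K-2}\oplus u^\top u$ and $I_K$. For $K=1$ we have $y=0$, and they are $(1+x)^2$ and $1$.

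The first column of $u$ is a unit vector, so its singular values lie on either side of $1$. Finally,
\[
4\sinh^2\frac{a+b}2=\frac{\|u\|_F^2-2\det u}{\det u}
=\frac{\|P(w-w')\|_2^2+(d-d')^2}{dd'}\le\alpha^2 .
\]
For $K\ge2$ we have $N(\tau)=(K-1)(a+b)$ and $3\rho(\tau)=(K-2)(a^2+b^2)+(a+b)^2$. Both vanish for $K=1$.

For the examples, take $W'=\sigma_{\min}[e_1,\dots,e_K]$. Adding $\Delta e_1$ to the last column gives $a+b=\beta$ when $K\ge2$. Adding $\Delta e_K$ gives the second example.
\end{proof}

Let $\nu_\Sigma$ be the law of the flag of $K$ independent $\mathcal N(0,\Sigma)$ rows. For a square matrix $Q$, let $Q_j$ consist of its first $j$ columns.

\begin{lemma}[Loss of the flag]\label{lem:flag}
If $\Sigma,\Sigma'$ have spectrum $\tau$, the privacy loss of $(\nu_\Sigma,\nu_{\Sigma'})$ is distributed as
\[
\Lambda_\tau(Q)=\sum_{j=1}^{K-1}\ln\det\bigl(Q_j^\top\diag(e^{2\tau_i})Q_j\bigr)-(K-1)\sum_i\tau_i,
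\]
where $Q$ is Haar distributed on $O(K)$. The range of $\Lambda_\tau$ is $[-N(\tau),N(\tau)]$.
\end{lemma}

\begin{proof}
Write the $K$ Gaussian vectors as the columns of $QR$, where $Q$ is orthogonal and $R$ is upper triangular with positive diagonal. The flag is the chain of column spans of the $Q_j$. Lebesgue measure is proportional to $\prod_jR_{jj}^{K-j}\,dR\,dQ$ \citep[Chapter~2]{muirhead}.

Factor $Q^\top\Sigma^{-1}Q=S^\top S$, with $S$ upper triangular and of positive diagonal. The Gaussian density is proportional to $(\det\Sigma)^{-K/2}e^{-\|SR\|_F^2/2}$, and the map $R\mapsto SR$ has Jacobian $\prod_jS_{jj}^{K-j+1}$. Integrating out $R$ shows that $Q$ has density
\[
(\det\Sigma)^{-K/2}\prod_jS_{jj}^{-(2K-2j+1)}
=(\det\Sigma)^{-(K-1)/2}\prod_{j<K}\det(Q_j^\top\Sigma^{-1}Q_j)^{-1}.
\]
The normalization is fixed by the case $\Sigma=I$, and the density depends only on the flag.

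Invertible linear maps act bijectively on flags, so we may assume $\Sigma=I$ and $\Sigma'^{-1}=\diag(e^{2\tau_i})$. This gives the formula. By Cauchy interlacing, the $j$th determinant lies between the product of the $j$ smallest and the product of the $j$ largest $e^{2\tau_i}$. Hence $|\Lambda_\tau|\le N(\tau)$. Signed permutation matrices in the connected group $SO(K)$ attain both extremes.
\end{proof}

\begin{lemma}[Moments of the loss]\label{lem:mgf}
Let $p\ge0$ and $q=2p+1$. Then
\[
\E e^{p\Lambda_\tau}\le\prod_{i<j}\left(\frac{\sinh(q(\tau_i-\tau_j))}{q\sinh(\tau_i-\tau_j)}\right)^{1/2}\le e^{p(p+1)\rho(\tau)},
\]
where a factor with $\tau_i=\tau_j$ is read as $1$.
\end{lemma}

\begin{proof}
Let $f(x)=x^q/q$, and let $f[x,y]$ be its divided difference, with $f[x,x]=x^{2p}$. For $x=e^{2s}$ and $y=e^{2s'}$,
\begin{equation}\label{eq:dd}
\frac{f[x,y]}{(xy)^p}=\frac{\sinh(q(s-s'))}{q\sinh(s-s')}\ge1 .
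\end{equation}
Therefore
\[
\partial_x\partial_y\ln f[x,y]=\frac{f'(x)f'(y)}{(f(x)-f(y))^2}-\frac1{(x-y)^2}\le0 .
\]
For $0<v_1<v_2\le v_3<v_4$, integration over $[v_1,v_2]\times[v_3,v_4]$ gives
\begin{equation}\label{eq:cross}
f[v_1,v_3]\,f[v_2,v_4]\le f[v_2,v_3]\,f[v_1,v_4].
\end{equation}

Define $\Psi_K(x)=\E\prod_{j<K}\det(Q_j^\top\diag(x)Q_j)^p$. We prove by induction that
\begin{equation}\label{eq:psi}
\Psi_K(x)\le\prod_{i<j}f[x_i,x_j]^{1/2}.
\end{equation}
Both sides equal $1$ when $K=1$. For $K\ge2$, symmetry and continuity let us assume $0<x_1<\dots<x_K$. Let $y_1<\dots<y_{K-1}$ be the eigenvalues of $Q_{K-1}^\top\diag(x)Q_{K-1}$. They have the Dixon--Anderson density \citep[Section~4.2]{forrester}
\[
c_K\prod_{i<j}(y_j-y_i)\prod_{i,j}|x_i-y_j|^{-1/2}
\quad\text{on}\quad x_1<y_1<x_2<\dots<y_{K-1}<x_K,
\]
where $c_K$ does not depend on $x$. Put
\[
\Pi_x=\prod_{i<j}f[x_i,x_j],\qquad
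\Pi_y=\prod_{i\le j}f[y_i,y_j],\qquad
\Pi_{xy}=\prod_{i,j}f[x_i,y_j].
\]
The compressed matrix has a law invariant under orthogonal conjugation, and its determinant is $\prod_jy_j$. The induction hypothesis therefore gives
\[
\Psi_K(x)=\E\Bigl[\Psi_{K-1}(y)\prod_jy_j^p\Bigr]\le\E\,\Pi_y^{1/2}.
\]
The Dixon--Anderson density with nodes $f(x_i)$ also integrates to one. Substituting $f(y_j)$ for its variables yields
\[
\E\bigl[\Pi_y\Pi_{xy}^{-1/2}\bigr]=1 .
\]
Now multiply \eqref{eq:cross} over the quadruples $(x_i,y_i,y_j,x_{j+1})$ with $i\le j\le K-1$. The result is $\Pi_{xy}\le\Pi_y\Pi_x$, or equivalently $\Pi_y^{1/2}\le\Pi_x^{1/2}\Pi_y\Pi_{xy}^{-1/2}$. Taking expectations proves \eqref{eq:psi}.

Set $x_i=e^{2\tau_i}$, divide \eqref{eq:psi} by $\prod_{i<j}(x_ix_j)^{p/2}$, and use \eqref{eq:dd}. This is the first inequality of the lemma. The second follows from $q^2-1=4p(p+1)$ and
\[
\frac{\sinh(qs)}{q\sinh s}=\prod_{k\ge1}\frac{1+q^2s^2/(\pi k)^2}{1+s^2/(\pi k)^2}\le e^{(q^2-1)s^2/6}.\qedhere
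\]
\end{proof}

\subsection*{Construction of the masks}

For $g\in GL_K(\R)$, let $h(g)$ list the logarithms of its singular values in decreasing order. Put $|g|=\|h(g)\|_\infty$ and $N(g)=N(h(g))$. In terms of operator norms of exterior powers,
\begin{equation}\label{eq:wedge}
N(g)=2\sum_{j<K}\ln\|\wedge^jg\|-(K-1)\ln|\det g| .
\end{equation}
Both $N$ and $|\cdot|$ are subadditive under products and unchanged by inversion. Multiplying $g$ by $g'$ on either side moves $h(g)$ by at most $|g'|$ in the supremum norm.

Densities on $GL_K(\R)$ refer to its two-sided Haar measure $|\det g|^{-K}\prod dg_{ij}$, denoted $\mathrm{vol}$. In the coordinates $g=U\diag(e^{h_i})V^\top$, this measure is proportional to
\begin{equation}\label{eq:haar}
\prod_{i<j}\sinh(h_i-h_j)\,dh\,dU\,dV .
\end{equation}
Let $B$ have the density $\pi(g)\propto e^{-N(g)-\theta|g|}$ of \eqref{eq:pi}. Then $U$ and $V$ are Haar distributed and independent of $h$. On decreasing vectors, $h$ has density proportional to
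\begin{equation}\label{eq:radial}
e^{-\theta\|h\|_\infty}\prod_{i<j}\bigl(1-e^{-2(h_i-h_j)}\bigr),
\end{equation}
which is integrable for every $\theta>0$.

\begin{lemma}[Square masks]\label{lem:square}
Given $\kappa,\eta>0$, there is $\theta\in(0,1/2]$ such that
\[
(Bg,Bg')\preceq_\eta(\nu_{g^\top g},\nu_{g'^\top g'})
\]
for all $g,g'\in GL_K(\R)$ whose spectrum satisfies $\|\tau\|_\infty\le\kappa$. The loss of $(Bg,Bg')$ is at most $N(\tau)+\theta\kappa$ in absolute value.
\end{lemma}

\begin{proof}
Put $u=gg'^{-1}$, so that $h(u)=\tau$. The loss is
\[
L=\ln\frac{\pi(B)}{\pi(Bu)}=N(Bu)-N(B)+\theta(|Bu|-|B|).
\]
Subadditivity gives the bound on $|L|$.

Let $s$ be the smallest gap between consecutive entries of $h(B)$. By \eqref{eq:radial} and dominated convergence, the law of $\theta h(B)$ converges to an absolutely continuous law as $\theta\to0$. Hence $s\to\infty$ in probability.

The matrix $\wedge^jB/\|\wedge^jB\|$ is within $e^{-s}$, in operator norm, of the rank-one matrix $(\wedge^jU_j)(\wedge^jV_j)^\top$. Consequently
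\[
\left|\frac{\|\wedge^j(Bu)\|}{\|\wedge^jB\|}-\det(V_j^\top uu^\top V_j)^{1/2}\right|\le e^{j\kappa-s},
\]
and the square root is at least $e^{-j\kappa}$. Define
\[
\Lambda=\sum_{j<K}\ln\det(V_j^\top uu^\top V_j)-(K-1)\ln|\det u| .
\]
Then $\Lambda\eqd\Lambda_\tau$. By \eqref{eq:wedge}, $L-\Lambda\to0$ in probability, uniformly over $|u|\le\kappa$.

The functions $\Lambda_\tau$ with $\|\tau\|_\infty\le\kappa$ are equicontinuous on $O(K)$. If $-N(\tau)\le x\le N(\tau)-\eta/2$, then $\Lambda_\tau$ takes the value $x+\eta/4$, by Lemma~\ref{lem:flag}. So there is $c>0$, independent of $\tau$ and $x$, such that
\[
\Pr[x<\Lambda\le x+\eta/2]\ge c .
\]
Choose $\theta$ so small that $\theta\kappa\le\eta/2$ and $\Pr[L-\Lambda>\eta/2]\le c$. For $x$ in the above range,
\[
\Pr[L>x+\eta]\le\Pr[\Lambda>x+\eta/2]+c\le\Pr[\Lambda>x].
\]
For $x<-N(\tau)$ the last probability is $1$, and for $x>N(\tau)-\eta/2$ the first is $0$. Thus $L$ is stochastically dominated by $\Lambda+\eta$, and \eqref{eq:hockey} completes the proof.
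\end{proof}

Now let $m\ge K$, and let $J$ consist of the first $K$ columns of $I_m$. For an $m\times K$ matrix $Y$ of rank $K$, write $[Y]=O(Y^\top Y)^{1/2}$, where $O$ is an independent Haar matrix in $O(K)$. If $M$ is a bi-invariant mask, then $[MJ]$ is bi-invariant. For a fixed $Z$ of rank $K$ and any square $g$ with $g^\top g=Z^\top Z$,
\begin{equation}\label{eq:reduce}
MZ\eqd UJ\,[MJ]\,g,
\end{equation}
where $U$ is an independent Haar matrix in $O(m)$. Indeed, $Z$ is an orthogonal image of $Jg$, and the law of a left-invariant matrix is determined by that of its Gram matrix.

If $g^\top g=W^\top W$, then $AW\eqd Gg$, where $G$ is $m\times K$ with independent $\mathcal N(0,1/m)$ entries. By \eqref{eq:reduce} and (F4),
\begin{equation}\label{eq:reduceA}
MAW\eqd UJ\,[MJ]\,[G]\,g\eqd UJ\,[G]\,[MJ]\,g .
\end{equation}
So $MZ$ and $MAW$ are both post-processings of $[MJ]g$.

\begin{lemma}[Masks of any larger size]\label{lem:large}
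Given $m\ge K$ and $\kappa,\eta>0$, there is a bi-invariant $m\times m$ mask $M$ such that
\[
([MJ]g,[MJ]g')\preceq_\eta(\nu_{g^\top g},\nu_{g'^\top g'})
\]
whenever the spectrum of $g,g'$ satisfies $\|\tau\|_\infty\le\kappa$.
\end{lemma}

\begin{proof}
Take $B$ and $\theta$ from Lemma~\ref{lem:square}, with slack $\eta/2$. If $m=K$, let $M=B$. Assume from now on that $m>K$.

Let $M_1$ have a smooth, compactly supported, bi-invariant density on $GL_m(\R)$. The map $M_1\mapsto J^\top M_1^\top M_1J$ is a submersion, so $[M_1J]$ has a continuous bi-invariant density $k$ supported in some set $\{|g|\le r\}$. Let $V$ be Haar on $O(m)$, with $M_1,B,V$ independent. For $\gamma\in(0,1]$ define the bi-invariant mask
\begin{equation}\label{eq:bigmask}
M=M_1M_2,\qquad M_2=\begin{pmatrix}B&0\\0&\gamma s_{\min}(B)I_{m-K}\end{pmatrix}V,
\end{equation}
where $s_{\min}$ is the least singular value. Let $V_0$ be the upper left $K\times K$ block of $V$. The positive square root $X_\gamma$ of the Gram matrix of $M_2J$ satisfies
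\[
X_\gamma^2=V_0^\top B^\top BV_0+\gamma^2s_{\min}(B)^2(I-V_0^\top V_0).
\]
We use this formula for $\gamma=0$ too. By \eqref{eq:reduce}, $[MJ]\eqd[M_1J]X_\gamma$, which has density $p_\gamma(g)=\E\,k(gX_\gamma^{-1})$.

\medskip\noindent\textit{Step 1: the limiting density.}
The matrix $V_0$ is bi-invariant and almost surely invertible. By (F4),
\[
[M_1J]X_0\eqd[M_1J]BV_0\eqd C_0B,\qquad C_0=[M_1J]V_0 .
\]
Thus $p_0$ is the density of $C_0B$. The pair $(C_0Bg,C_0Bg')$ inherits both conclusions of Lemma~\ref{lem:square} by post-processing. By (F3), it suffices to show that $p_\gamma/p_0\to1$ uniformly as $\gamma\to0$. Subadditivity gives
\[
p_0(g)=\E\,\pi(C_0^{-1}g)\ge\pi(g)\,\E e^{-N(C_0)-\theta|C_0|}.
\]
It is therefore enough to prove
\begin{equation}\label{eq:goal}
\sup_g\frac{|p_\gamma(g)-p_0(g)|}{\pi(g)}\longrightarrow0 .
\end{equation}

\medskip\noindent\textit{Step 2: the size of the perturbation.}
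Put $\ell=\ln\|V_0^{-1}\|\ge0$. In the positive semidefinite order, $X_0^2\le X_\gamma^2\le(1+\gamma^2e^{2\ell})X_0^2$. Also, the singular values of $X_\gamma$ are at least those of $BV_0$. They are at most the $K$ largest singular values of $M_2$, which are those of $B$. Hence, for $\gamma\in[0,1]$,
\begin{equation}\label{eq:pert}
|X_0X_\gamma^{-1}|\le\gamma e^\ell,\qquad\|h(X_\gamma)-h(B)\|_\infty\le\ell .
\end{equation}

We also have $\E e^{a\ell}<\infty$ for $0<a<1$. To verify this, write $V_0\eqd G_1(G^\top G)^{-1/2}$, where $G$ is an $m\times K$ standard Gaussian matrix with top block $G_1$. This matrix is independent of $G^\top G$, so
\[
\E|\det G_1|^{-a}=\E|\det V_0|^{-a}\;\E\det(G^\top G)^{-a/2}.
\]
The left side is finite, since $(\det G_1)^2$ is distributed as a product of independent $\chi^2_1,\dots,\chi^2_K$ variables. Finally, $e^\ell\le|\det V_0|^{-1}$ because $\|V_0\|\le1$.

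\medskip\noindent\textit{Step 3: averaging over rotations.}
For fixed $X$ and Haar $O\in O(K)$, let $\psi_r(g,X)=\Pr[|gOX^{-1}|\le r]$. We claim that
\begin{equation}\label{eq:angle}
\psi_r(g,X)\le c_1e^{-N(g)}\,\mathbf 1\{\|h(g)-h(X)\|_\infty\le r\},
\end{equation}
with $c_1$ depending only on $K$ and $r$. The indicator is justified by $gO=(gOX^{-1})X$.

The function $\psi_r$ depends on $g$ only through $h(g)$. Comparing diagonal representatives shows that $\psi_{r+1}(\tilde g,X)\ge\psi_r(g,X)$ whenever $\|h(\tilde g)-h(g)\|_\infty\le1$. The set of such $\tilde g$ has volume at least $e^{N(g)}\mathrm{vol}\{|\cdot|\le1\}$. This follows from \eqref{eq:haar} by restricting to $h(\tilde g)=h(g)+v$ with $v$ decreasing, and using $\sinh(x+y)\ge e^x\sinh y$ for $x,y\ge0$. On the other hand, invariance of Haar measure gives $\int\psi_{r+1}(\tilde g,X)\,d\tilde g=\mathrm{vol}\{|\cdot|\le r+1\}$. These two statements prove \eqref{eq:angle}.

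\medskip\noindent\textit{Step 4: uniform convergence.}
Let $\omega$ be the modulus of continuity of $k$ as a function of $h$, in the supremum norm. It is bounded and tends to $0$ at $0$. By \eqref{eq:pert},
\[
|p_\gamma(g)-p_0(g)|\le\sum_{X\in\{X_0,X_\gamma\}}\E\bigl[\omega(\gamma e^\ell)\,\mathbf 1\{|gX^{-1}|\le r\}\bigr].
\]
Replacing $V_0$ by $V_0O$ preserves its law, leaves $\ell$ unchanged, and conjugates $X$ by $O$. So each indicator may be replaced by $\psi_r(g,X)$. By \eqref{eq:angle} and \eqref{eq:pert}, this is at most
\[
c_1e^{-N(g)}\,\mathbf 1\{\|h(B)-h(g)\|_\infty\le r+\ell\}.
\]
By \eqref{eq:radial}, the last event has probability at most $c_2(r+\ell)^Ke^{\theta\ell-\theta|g|}$ given $V_0$. Therefore
\[
|p_\gamma(g)-p_0(g)|\le c_3\,\pi(g)\,\E\bigl[\omega(\gamma e^\ell)(r+\ell)^Ke^{\theta\ell}\bigr],
\]
where $c_2,c_3$ do not depend on $g$ or $\gamma$. Since $\theta\le1/2$, Step 2 and dominated convergence give \eqref{eq:goal}.
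\end{proof}

\subsection*{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Let $\Sigma=W^\top W$ and $\Sigma'=W'^\top W'$.

\medskip\noindent\textit{Part (i).}
If $m\ge K$, then $F(AW)$ has law $\nu_\Sigma$. Inequality \eqref{eq:dom} follows from Lemma~\ref{lem:large} with $\kappa=\beta$, together with \eqref{eq:reduceA} and (F1).

If $m<K$, let $M=B$ be the mask of Lemma~\ref{lem:square} in dimension $m$, with $\kappa=\beta$. Both $BAW$ and $F(AW)$ reveal the row space $\mathcal V$ of $AW$, and we condition on it. Let the columns of $Q\in\R^{K\times m}$ be a measurably chosen orthonormal basis of $\mathcal V$.

We have $AW\eqd G\Sigma^{1/2}$ with $G$ Gaussian. By rotational invariance, $G=YQ_0^\top$, where $Q_0$ is the chosen basis of the row space of $G$, and $Y$ is bi-invariant and independent of that space. So, given $\mathcal V$,
\[
AW\eqd Yg_{\mathcal V}Q^\top,\qquad g_{\mathcal V}=Q_0^\top\Sigma^{1/2}Q .
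\]
The identity $g_{\mathcal V}Q^\top\Sigma^{-1/2}=Q_0^\top$ gives $g_{\mathcal V}^\top g_{\mathcal V}=(Q^\top\Sigma^{-1}Q)^{-1}$. In the basis $Q$, the conditional law of the flag is $\nu_{g_{\mathcal V}^\top g_{\mathcal V}}$. By (F4), the masked release has the conditional law of $YBg_{\mathcal V}Q^\top$, which is a post-processing of $Bg_{\mathcal V}$.

The same holds for $W'$. The inequalities $e^{-2\beta}\Sigma'\le\Sigma\le e^{2\beta}\Sigma'$ survive inversion and compression, so the spectrum of $g_{\mathcal V},g'_{\mathcal V}$ is bounded by $\beta$. Lemma~\ref{lem:square} and (F2) now give \eqref{eq:dom}.

For every $m$, the flag $F(AW)$ is distributed as an initial part of a flag with law $\nu_\Sigma$. Lemmas~\ref{lem:pair}--\ref{lem:mgf} give $\Lambda_\tau\le(K-1)\beta$ and $\E e^{p\Lambda_\tau}\le e^{p(p+1)\rho}$. For $K\ge2$, Markov's inequality with $p=\sqrt{\lambda_\delta/\rho}$ yields
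\[
\Pr\bigl[\Lambda_\tau>\rho+2\sqrt{\rho\lambda_\delta}\bigr]\le\delta .
\]
For $K=1$ the loss is zero. Both privacy guarantees follow from \eqref{eq:hockey} and \eqref{eq:dom}.

\medskip\noindent\textit{Part (ii).}
Let the encoder $C$ be $(\eps,\delta)$-DP. If $(W,W')$ is admissible, so is $(OW,OW')$ for every $O\in O(n)$. Hence, for every measurable set $S$ of flags,
\[
\Pr[F(COW)\in S]\le e^\eps\Pr[F(COW')\in S]+\delta .
\]
Average this over a Haar matrix $O$. For each fixed $C$ of rank $m$, the spans of the initial rows of $CO$ form a uniformly distributed chain in $\R^n$. So do those of $A$. The flag $F(COW)$ is the image of this chain under $W^\top$. Thus $F(COW)\eqd F(AW)$, and likewise for $W'$. This proves the first claim. The formula for $\eps^*$ follows from it and from (i), because $MA$ is a linear encoder.

\medskip\noindent\textit{Part (iii).}
If $m\ge K-1$, then $F(AW)$ determines the complete flag. The continuous function $\Lambda_\tau$ has essential supremum $N(\tau)$, which equals $(K-1)\beta$ for the first example of Lemma~\ref{lem:pair}. Now apply (ii).

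For any $m$, the flag reveals the line through the first row. In polar coordinates, this line has density $(\det\Sigma)^{-1/2}(v^\top\Sigma^{-1}v)^{-K/2}$ at a unit vector $v$, relative to the uniform law. Its maximal loss is $K\tau_1-\sum_i\tau_i$. For the second example of Lemma~\ref{lem:pair}, this equals $(K-1)\ln(1+\alpha)$.

\medskip\noindent\textit{Part (iv).}
Take any sequence of admissible pairs, and put $\Theta=\diag(e^{2a}-1,e^{-2b}-1)$ in the notation of Lemma~\ref{lem:pair}. Then $\|\Theta\|=O(K^{-1/2})$. Pass to a subsequence along which $\sqrt K\,\Theta$ converges, and write $K\tr\Theta^2\to12\rho'$. Since $a+b\le\beta$, we have $\rho'\le\rho$. Equality holds for the second example of that lemma.

Let $r_i\in\R^2$ hold the first and last entries of column $i$ of $Q$, and let $P_j=\sum_{i\le j}r_ir_i^\top$. Sylvester's determinant identity and Taylor expansion give
\begin{align*}
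\Lambda_\tau&=\sum_{j<K}\Bigl(\ln\det(I+\Theta P_j)-\tfrac12\ln\det(I+\Theta)\Bigr)\\
&=\sum_{i\le K}\Bigl(\frac{K+1}2-i\Bigr)r_i^\top\Theta r_i
-\frac12\sum_{j<K}\Bigl(\tr[(\Theta P_j)^2]-\tfrac12\tr\Theta^2\Bigr)+O(K^{-1/2}).
\end{align*}
We may write $r_i=(\sum_l\xi_l\xi_l^\top)^{-1/2}\xi_i$, with independent $\xi_i\sim\mathcal N(0,I_2)$.

The weights $(K+1)/2-i$ sum to zero, and their squares sum to $K(K^2-1)/12$. By Lyapunov's central limit theorem, $K^{-3/2}\sum_i(\frac{K+1}2-i)\xi_i\xi_i^\top$ converges to a Gaussian matrix with independent $\mathcal N(0,1/6)$ diagonal entries. Since $K^{-1}\sum_l\xi_l\xi_l^\top\to I_2$, the first sum converges in law to $\mathcal N(0,2\rho')$.

The law of large numbers also gives $\max_j\|P_j-(j/K)I\|\to0$ in probability. The second term, with its sign, therefore tends to $-\frac12(\frac13-\frac12)\cdot12\rho'=\rho'$.

Thus $\Lambda_\tau$ converges in law to $\mathcal N(\rho',2\rho')$, which is the privacy loss between $\mathcal N(\sqrt{2\rho'},1)$ and $\mathcal N(0,1)$. The divergence of this Gaussian pair increases with $\rho'$. By \eqref{eq:hockey}, the worst-case divergence of the flag converges, for each $\eps$, to the Gaussian divergence at $\rho$. That limit is continuous and strictly decreasing in $\eps$, so (ii) gives the claim.
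\end{proof}

\section{Proof of Theorem~\ref{thm:explicit} (Explicit Masks)}\label{app:explicit}

We use the inequality of \citet{mirsky}: the Euclidean distance between the ordered singular values of two matrices is at most their Frobenius distance.

\begin{proof}
Consider $d$ independent samples from $\mathcal N(0,\Sigma)$ against $d$ from $\mathcal N(0,\Sigma')$, where $\Sigma,\Sigma'$ come from an admissible pair. The loss is
\[
L=\sum_i(c_iY_i-d\tau_i),\qquad c_i=\tfrac12(e^{2\tau_i}-1),
\]
with independent $Y_i\sim\chi^2_d$. In the notation of Lemma~\ref{lem:pair},
\[
\frac{\E L}{d}=x-\ln(1+x)+\frac{x^2+y^2}2\le\bar\alpha-\ln(1+\alpha).
\]
Here we used that $x-\ln(1+x)$ is convex and is larger at $1+x=1+\alpha$ than at $1+x=1/(1+\alpha)$.

Mirsky's inequality for $u$ and $I$ gives $\sum_i(e^{\tau_i}-1)^2\le\alpha^2$, so $\|c\|_2\le\bar\alpha$. For $|v|<1/2$ we have $\ln\E e^{v(Y_i-d)}\le dv^2/(1-2|v|)$. Hence
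\[
\ln\E e^{p(L-\E L)}\le\frac{d\bar\alpha^2p^2}{1-2\bar\alpha p},\qquad0<p<\frac1{2\bar\alpha}.
\]
As in \citet{lm}, Markov's inequality with $\bar\alpha p=\sqrt{\lambda_\delta}/(\sqrt d+2\sqrt{\lambda_\delta})$ gives $\Pr[L>\eps_d]\le\delta$. Taking $d=m$ proves the first claim.

Now let $M=\Gamma^{-1}$. We use the following fact \citep[Theorem~3.2.11]{muirhead}. If $S$ is an $m\times m$ standard Wishart matrix with $\nu\ge m$ degrees of freedom, then $(J^\top S^{-1}J)^{-1}$ is a $K\times K$ standard Wishart matrix with $\nu-m+K$ degrees of freedom.

With $S=\Gamma\Gamma^\top$ and $\nu=m$, this shows that $[MJ]\eqd\Gamma_K^{-1}$ for a $K\times K$ standard Gaussian matrix $\Gamma_K$. By \eqref{eq:reduceA}, the release is a post-processing of $(\Gamma_K^{-1}g)^{-1}=g^{-1}\Gamma_K$. The columns of this matrix are $K$ independent samples from $\mathcal N(0,\Sigma^{-1})$. The pair $(\Sigma^{-1},\Sigma'^{-1})$ has the same spectrum as $(\Sigma',\Sigma)$, and admissibility is symmetric. The preceding bound applies with $d=K$.
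\end{proof}

\section{Proof of Theorem~\ref{thm:rounds} (Privacy of the Transcript)}\label{app:rounds}

\begin{proof}
The columns of $W^t$ and $W'^t$ span a space of dimension at most $2K$, and $A^t$ is independent of that space. The singular values of an $m\times k$ standard Gaussian matrix lie within $\sqrt k+x$ of $\sqrt m$, except with probability $2e^{-x^2/2}$ \citep[Theorem~II.13]{ds}. So, except with probability $\delta_0$, every $A^t$ changes lengths in its space by a factor in $[1-\zeta,1+\zeta]$.

Fix the projections and the local randomness in this event. Since the masks cancel, $Z=A^tW^t$ and $Z'=A^tW'^t$ are now fixed for each $t$. They satisfy
\[
\|Z-Z'\|_F\le(1+\zeta)\Delta,\qquad s_{\min}(Z),\,s_{\min}(Z')\ge(1-\zeta)\sigma_{\min}.
\]
Let $\tau$ be their spectrum, and put $\tilde\alpha=\alpha(1+\zeta)/(1-\zeta)$. Writing $Z'^+$ for the pseudoinverse, the nonzero singular values of $ZZ'^+$ are the $e^{\tau_i}$. This matrix is within Frobenius distance $\tilde\alpha$ of the rank-$K$ projection $Z'Z'^+$. Mirsky's inequality gives $\sum_i(e^{\tau_i}-1)^2\le\tilde\alpha^2$, and by symmetry $\sum_i(1-e^{-\tau_i})^2\le\tilde\alpha^2$.

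Since $s^2\le(e^s-1)(1-e^{-s})$ for real $s$, the Cauchy--Schwarz inequality gives $\|\tau\|_2\le\tilde\alpha$. Therefore
\[
\rho(\tau)\le\frac K3\|\tau\|_2^2\le\frac{\rho_T}{T}.
\]

Use independent masks from Lemma~\ref{lem:large}, with $\kappa=\tilde\alpha$ and slack $\eta/T$. The releases of the $T$ rounds are conditionally independent. By \eqref{eq:reduce}, (F1) and (F2), the pair of transcripts is dominated, with slack $\eta$, by $T$ independent pairs of flags. By Lemma~\ref{lem:mgf}, the total loss $\Lambda$ of these flags satisfies $\E e^{p\Lambda}\le e^{p(p+1)\rho_T}$. Markov's inequality then bounds the conditional divergence at the stated $\eps$ by $\delta$.

The projections and the local randomness have the same law under both datasets. Averaging over them adds at most $\delta_0$, whether or not the projections are published.
\end{proof}

\end{document}
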